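\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cWm}{\mathcal{W}^m}
\newcommand{\cLM}{\mathcal{L}^M}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Exch}{\texttt{Exchange}}
\newcommand{\EM}{\texttt{ExactMatching}}
\newcommand{\SAT}{\texttt{3-SAT}}
\newcommand{\NP}{\texttt{NP}}
\newcommand{\coNPpoly}{\texttt{coNP/poly}}
\newcommand{\SUBEXP}{\texttt{SUBEXP}}
\newcommand{\poly}{\mathrm{poly}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{conjecture}[theorem]{Conjecture}

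\begin{document}

\title{On the Complexity of Exchanging Many Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of deciding whether the players of $j$ given losing coalitions can be regrouped into $j$ winning coalitions, in a simple game described by its $k$ maximal losing coalitions. Molinero, Olsen and Serna proved that the case $j=2$ is fixed parameter tractable in $k$. This remains true when $j$ is part of the input, but we show that the dependence on $k$ becomes doubly exponential unless $\NP\subseteq\SUBEXP$. For instances with $j\le 2^k$ we find two different thresholds. The first one is $\gamma=3/2^{2/3}\approx1.8899$. We give a randomized algorithm with running time $2^{O(k\gamma^k)}$ plus a polynomial, and we prove that any smaller constant in place of $\gamma$ would solve \SAT{} with $m$ clauses in randomized time $2^{O(m^\theta)}$ for some $\theta<1$. The second one is $2$. These instances can be compressed in polynomial time to $O(k2^k)$ bits, but not to $O(\delta^k)$ bits for any $\delta<2$, unless $\NP\subseteq\coNPpoly$.
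\end{abstract}

\section{Introduction}

A simple game records which groups of participants are able to achieve a goal, such as passing a proposal or completing a task. When several groups fail, it is natural to ask whether all of them could succeed after exchanging members. Exchanges of this kind are central to the theory, since a game is weighted exactly when no such exchange exists. We refer to Taylor and Zwicker~\cite{TaZw99} for this result and for general background.

\begin{definition}
A \emph{simple game} $\Gamma=(N,\cW)$ consists of a finite set $N$ of players and a family $\cW$ of subsets of $N$ that contains $N$, does not contain $\emptyset$, and is closed under taking supersets.
\end{definition}

The members of $\cW$ are the \emph{winning} coalitions, and the other subsets of $N$ form the family $\cL$ of \emph{losing} coalitions. We write $\cWm$ for the minimal members of $\cW$ and $\cLM$ for the maximal members of $\cL$. Each of these four families determines the game.

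\begin{example}
A club needs $k$ skills in order to compete, and every player has some of them. A team loses when it is contained in the set of players who lack one particular skill, so there are at most $k$ maximal losing coalitions. Suppose that $k=3$ and that, for each skill, there is a club of three players who have only that skill. No two of these clubs can help each other, but an exchange among all three makes each of them competitive. In a large league, the number of clubs taking part in an exchange may far exceed the number of skills.
\end{example}

\begin{definition}
A \emph{$j$-trade application} is a sequence of $j$ losing and $j$ winning coalitions, with repetitions allowed, in which every player belongs to as many of the losing coalitions as of the winning ones.
\end{definition}

Molinero, Olsen and Serna~\cite{MOS} introduced the problem of completing $j$ given coalitions of the same type to a $j$-trade application. For $j=2$ they classified the eight combinations of a representation and a type. Six are polynomial time solvable. The other two are \NP-complete: losing coalitions in a game given by $\cLM$, and winning coalitions in a game given by $\cWm$. Using an algorithm for set splitting~\cite{LoSa09}, they also showed that the first hard case is fixed parameter tractable in $|\cLM|$. We ask how far this last result extends when the number of coalitions is not bounded.

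\begin{definition}
The \emph{\Exch{}} problem is
\begin{description}
\item{\tt Input:} A simple game given by $(N,\cLM)$, an integer $j\ge2$, and coalitions $S_1,\dots,S_j\in\cL$.
\item{\tt Parameter:} $k=|\cLM|$.
\item{\tt Question:} Can $(S_1,\dots,S_j)$ be completed to a $j$-trade application by winning coalitions $S_{j+1},\dots,S_{2j}$?
\end{description}
\end{definition}

The second hard case is equivalent to this one, with the same $j$ and with $k=|\cWm|$. To see this, complement all the coalitions and pass to the dual game, where $S$ wins if and only if $N\setminus S$ loses in $\Gamma$. Our complexity bounds therefore apply to both cases.

The \Exch{} problem amounts to finding $j$ disjoint set covers of a $k$-element set. This task is also known as cover decomposition~\cite{BPRS13}, and as coalition structure generation in skill games~\cite{BaRo08} with a single task. Aziz and de Keijzer~\cite{AzKe11} solve it in time $n^{O(2^k)}$ for $n$ players, by dynamic programming over the $2^k$ types of players. Integer programming over the same types also leaves $2^k$ in the exponent. We show that, for $j\le 2^k$, the running time is governed by the smaller constant
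\[
\gamma=\frac{3}{2^{2/3}}\approx1.8899 .
\]
The reason is that at most two members of a team can be responsible for more than a third of the skills each. Those two can be found by a matching algorithm, and there are at most $\gamma^k$ possible responsibilities for the others. Conversely, teams of three players with about a third of the skills each can encode an arbitrary formula with nearly $\gamma^k$ clauses.

Our lower bound on the running time is an unconditional reduction (Theorem~\ref{th:lower}). It shows that $\gamma$ is optimal under the following assumption.

\begin{hypothesis}\label{hyp}
There is no $\theta<1$ for which a bounded-error randomized algorithm solves \SAT{} with $m$ clauses in time $2^{O(m^\theta)}$.
\end{hypothesis}

This asks for less than the randomized Exponential Time Hypothesis (ETH), which excludes time $2^{o(m)}$~\cite{IPZ01}. The difference matters, because recent preprints report subexponential algorithms that contradict ETH, see~\cite{CJZ26,KPSXZ26}. We do not assume ETH anywhere, and we know of no algorithm that contradicts Hypothesis~\ref{hyp}.

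Table~\ref{tab:sum} lists our bounds and the assumption needed for each. Throughout, $\poly$ stands for a polynomial in the input size, logarithms without a base are binary, and $\SUBEXP=\bigcap_{\varepsilon>0}\texttt{DTIME}(2^{n^\varepsilon})$.

\begin{table}[t]
\centering
\footnotesize
\begin{tabular}{|l|c|c|c|}
\hline
 & achieved & impossible & assuming\\
\hline
deterministic time, any $j$ & $2^{O(k2^k)}\poly$ & $2^{2^{o(k)}}\poly$ & $\NP\not\subseteq\SUBEXP$\rule{0pt}{3.2ex}\\[2pt]
randomized time, $j\le2^k$ & $2^{O(k\gamma^k)}+\poly$ & $2^{O(\delta^k)}\poly$, $\delta<\gamma$ & Hypothesis~\ref{hyp}\\[2pt]
compression, $j\le 2^k$ & $O(k2^k)$ bits & $O(\delta^k)$ bits, $\delta<2$ & $\NP\not\subseteq\coNPpoly$\\[2pt]
\hline
\end{tabular}
\caption{Bounds for the \Exch{} problem, where $k=|\cLM|$ and $\gamma=3/2^{2/3}$.}
\label{tab:sum}
\end{table}

The closest earlier lower bound that we know is the one of Cygan, Pilipczuk and Pilipczuk~\cite{CPP16} for edge clique cover. We follow their plan of reducing \SAT{} to instances with a logarithmic parameter, but here the constant in front of the logarithm has to be optimal. The constant $\gamma$ is known as the growth rate of tri-colored sum-free sets in $\mathbb{F}_2^n$~\cite{Kle16}, and our reduction uses the construction behind that result, due to Coppersmith and Winograd~\cite{CoWi90} and adapted by Fu and Kleinberg~\cite{FuKl14}. To our knowledge, neither a doubly exponential lower bound nor an algorithm with a base below $2$ was known for disjoint set covers. Work on the length of the shortest trade, such as~\cite{Han26}, concerns a different question, in which no coalitions are given.

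Section~\ref{sec:upper} contains the algorithms, Section~\ref{sec:lower} the lower bounds on the running time, and Section~\ref{sec:compress} the bounds on compression. The last section collects the questions that we leave open.

\section{Algorithms for trading $j$ given coalitions}\label{sec:upper}

We begin by restating the problem in terms of skills. Let $\cLM=\{L_e: e\in K\}$ with $|K|=k$. The elements of $K$ are called \emph{skills}, and the \emph{profile} of a player $p$ is $\pi(p)=\{e\in K: p\notin L_e\}$. A \emph{token} is a pair $(p,i)$ with $p\in S_i$, and it has the profile of $p$. A set of players or tokens is a \emph{cover} if the union of its profiles is $K$. A coalition wins if and only if it is contained in no $L_e$, that is, if and only if it is a cover.

\begin{lemma}\label{lem:skills}
\emph{(a)} An instance of \Exch{} is a yes-instance if and only if its tokens contain $j$ pairwise disjoint covers.

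\emph{(b)} Let $P$ be a set of players with profiles contained in a nonempty set $K$, and let $S_1,\dots,S_j$, with $j\ge2$, be a partition of $P$ into sets that are not covers. In polynomial time we can build an instance of \Exch{} with these coalitions and with $k=|K|$, which is a yes-instance if and only if $P$ contains $j$ pairwise disjoint covers.
\end{lemma}

\begin{proof}
(a) Let $\mu(p)\le j$ be the number of tokens of $p$. In a $j$-trade application, $p$ belongs to $\mu(p)$ winning coalitions, and we give a different token of $p$ to each of them. Conversely, $j$ disjoint covers define $j$ winning coalitions, and $p$ belongs to at most $\mu(p)$ of these. We add $p$ to further ones until it belongs to exactly $\mu(p)$. All of them remain winning.

(b) For every $e\in K$ add a player $p_e$ with profile $\{e\}$, who belongs to no $S_i$, and let the covers be the winning coalitions. This is a simple game. Its losing coalitions are the subsets of the sets $L_e=\{p: e\notin\pi(p)\}$. These sets are pairwise incomparable, because $p_e\in L_{e'}\setminus L_e$ for $e'\ne e$. Hence they form $\cLM$, and part (a) applies.
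\end{proof}

Standard methods give fixed parameter tractability, with a singly exponential dependence on $k$ when $j$ is fixed.

\begin{proposition}\label{prop:fpt}
The \Exch{} problem can be solved deterministically in time $2^{O(jk)}\poly$, and also in time $2^{O(k2^k)}\poly$.
\end{proposition}

\begin{proof}
For the first bound, scan the tokens and maintain all the $j$-tuples of skill sets that can be obtained by distributing the tokens seen so far among $j$ teams.

For the second bound, let $\nu_A$ be the number of tokens with profile $A$. A minimal cover has at most $k$ tokens, and their profiles are distinct. Take a variable $x_Q$ for each family $Q$ of at most $k$ profiles with union $K$. We have a yes-instance if and only if the system
\[
\sum_Q x_Q=j,\qquad s_A+\sum_{Q\ni A}x_Q=\nu_A\quad(A\subseteq K)
\]
has a solution in non-negative integers $x_Q,s_A$. Eisenbrand and Weismantel~\cite{EiWe20} solve such a system, with $h$ equations and coefficients in $\{0,1\}$, in time $h^{O(h)}$ times a polynomial in the number of variables and the largest right-hand side. Here $h=2^k+1$ and there are $2^{O(k^2)}$ variables.
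\end{proof}

To get below $2^k$ we use the \EM{} problem. Given a graph with red and blue edges and an integer $\tau$, it asks for a perfect matching with exactly $\tau$ red edges. This problem has a randomized polynomial time algorithm that rejects every no-instance and accepts every yes-instance with probability at least $1/2$~\cite{MVV87}. We combine several counting constraints into one in the usual way, as the digits of a number. See~\cite{LaLi25} for a general study of matchings with additional constraints.

\begin{theorem}\label{th:upper}
The \Exch{} problem has a randomized algorithm with running time $j^{O(\gamma^k)}+\poly$ that rejects every no-instance and accepts every yes-instance with probability at least $1/2$. For $j\le2^k$ the running time is $2^{O(k\gamma^k)}+\poly$.
\end{theorem}

\begin{proof}
A minimal cover uses each profile at most once, so we keep at most $j$ tokens of each profile. We then add $2j$ tokens with empty profile. This takes polynomial time, does not change the answer, and leaves at most $j(2^k+2)$ tokens.

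Let $\cB=\{B_0,\dots,B_{c-1}\}$ be the family of nonempty subsets of $K$ with at most $k/3$ elements. We have $c\le\gamma^k$, because
\[
1\ \ge\ \sum_{B\in\cB}(1/3)^{|B|}(2/3)^{k-|B|}\ \ge\ c\,(2/3)^k\,2^{-k/3}\ =\ c\,\gamma^{-k}.
\]

Put $M=j+1$. For every $d=(d_0,\dots,d_{c-1})\in\{0,\dots,j\}^c$ we define a weighted multigraph $G_d$. Its vertices are the tokens and, for every $i$, a set of $d_i$ \emph{slots} of type $B_i$. If the number of vertices is odd, we add one more token with empty profile. There are three kinds of edges.
\begin{itemize}
\item Any two tokens are joined by an \emph{idle edge} of weight $0$.
\item A token $u$ and a slot of type $B\subseteq\pi(u)$ are joined by a \emph{supply edge} of weight $0$.
\item For any two tokens $u\neq v$ and any $\cR\subseteq\cB$ with $\pi(u)\cup\pi(v)\cup\bigcup_{B\in\cR}B=K$, there is a \emph{team edge} between $u$ and $v$ with label $\cR$ and weight $M^c+\sum_{B_i\in\cR}M^i$.
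\end{itemize}
Let $\tau_d=jM^c+\sum_i d_iM^i$. We claim that there are $j$ disjoint covers if and only if some $G_d$ has a perfect matching of weight $\tau_d$.

\textbf{If:} Since $\tau_d<(j+1)M^c$, the matching has at most $j$ team edges. Thus there are no carries when their weights are added in base $M$. It follows that there are exactly $j$ team edges, and that $B_i$ appears in exactly $d_i$ of their labels. We can therefore distribute the slots so that each team edge receives one slot of each type in its label. Every slot is matched to a token whose profile contains its type. The ends of a team edge, together with the tokens matched to its slots, form a cover, and these $j$ covers are disjoint.

\textbf{Only if:} Take $j$ disjoint minimal covers and add two of the empty tokens to each. In each cover, assign every skill to one token that has it. This splits $K$ into disjoint, possibly empty, \emph{parts}, one for each token of the cover. Let $u,v$ be two tokens with the largest parts. Every other part has at most $k/3$ elements. The nonempty ones among these other parts are distinct, and they form a family $\cR\subseteq\cB$. Select the team edge between $u$ and $v$ with label $\cR$.

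Let $d_i\le j$ be the number of selected labels that contain $B_i$. Then exactly $d_i$ tokens outside the selected edges have part $B_i$, and we match them to the slots of type $B_i$ in $G_d$. The unmatched vertices are tokens, and their number is even, so we pair them by idle edges. The result is a perfect matching of weight $\tau_d$. This proves the claim.

To test $G_d$, replace each edge of weight $w$ by a path with $2w+3$ edges. Color red $w$ of the edges in odd position, and color the rest of the path blue. A perfect matching contains either exactly the odd edges of such a path, which cover its ends, or exactly the even edges, which do not. Hence perfect matchings of weight $\tau_d$ correspond to perfect matchings with $\tau_d$ red edges.

There are $M^c$ vectors $d$. Each $G_d$ has at most $j(2^k+2+c)+1$ vertices, at most $2^c+1$ edges between any two of them, and weights below $M^{c+1}$. All these numbers are $j^{O(\gamma^k)}$. We run the algorithm for \EM{} once for every $d$, and accept if one of the runs accepts.
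\end{proof}

The proof does not use that $S_1,\dots,S_j$ are losing, so the same bound holds for deciding whether any list of subsets of a $k$-element set contains $j$ disjoint covers.

\section{The hardness of trading $j$ given coalitions}\label{sec:lower}

Our reduction gives an address to each player, and uses the skills to check that the three players of a team have almost the same address. We need two known tools, and we include their short proofs. The first one tests three digits for equality with few skills. It is the hashing construction of~\cite{CoWi90,FuKl14}, and we follow the presentation in~\cite{Kle16}.

\begin{lemma}\label{lem:code}
Let $1<\rho<\gamma$. There are a set $E$ with $b$ elements, an integer $q\ge\max\{3,\rho^b\}$, and subsets $X_h,Y_h,Z_h\subseteq E$ for $h\in\Z_q$, such that
\[
X_h\cup Y_{h'}\cup Z_{h''}=E\iff h=h'=h''.
\]
\end{lemma}

\begin{proof}
Let $|E|=b=3s$ with $s$ large, let $D=\binom{2s}{s}$, and take a prime $p$ with $6D\le p\le12D$. By Behrend's theorem~\cite{Beh46}, there is a set $\Phi\subseteq\Z_p$ of size $p^{1-o(1)}$ in which $\alpha_1+\alpha_2=2\alpha_3$ implies $\alpha_1=\alpha_2=\alpha_3$. Choose $\eta_1,\eta_2$ and $\xi_e$, for $e\in E$, independently and uniformly in $\Z_p$. Writing $\xi(X)=\sum_{e\in X}\xi_e$, define
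\[
f_1(X)=\xi(X)+\eta_1,\quad f_2(Y)=\xi(Y)+\eta_2,\quad f_3(Z)=\frac{\xi(E\setminus Z)+\eta_1+\eta_2}{2}.
\]

There are $\binom{3s}{s}D$ ordered partitions $(X,Y,Z)$ of $E$ into three sets of size $s$. Say that one of them is \emph{kept} if $f_1(X),f_2(Y),f_3(Z)\in\Phi$. Since $f_1(X)+f_2(Y)=2f_3(Z)$, this happens if and only if $f_1(X)=f_2(Y)\in\Phi$, and then the three values are equal. For every fixed $\xi$, this event has probability $|\Phi|/p^2$.

Two different partitions $(X,Y,Z)$ and $(X',Y',Z')$ are \emph{neighbors} if they agree in one of the three positions. Each partition has at most $3D$ neighbors. If two neighbors are kept, all six values coincide, so $\xi(X)=\xi(X')$ and $\xi(Y)=\xi(Y')$. At least one of these equations is nontrivial, so both partitions are kept with probability at most $|\Phi|/p^3$. The expected number of kept partitions with no kept neighbor is therefore at least
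\[
\binom{3s}{s}D\,\frac{|\Phi|}{p^2}\Bigl(1-\frac{3D}{p}\Bigr)\ \ge\ \binom{3s}{s}\frac{|\Phi|}{24p}\ =\ (27/4)^{s-o(s)}\ =\ \gamma^{b-o(b)} .
\]
Fix an outcome with at least this many such partitions, and list them as $(X_h,Y_h,Z_h)$ for $h\in\Z_q$. For large $s$ we have $q\ge\max\{3,\rho^b\}$.

If $X_h\cup Y_{h'}\cup Z_{h''}=E$, then $(X_h,Y_{h'},Z_{h''})$ is a partition, and it is kept. It agrees in some position with each of the partitions numbered $h$, $h'$ and $h''$. These have no kept neighbor, so it is equal to all three of them.
\end{proof}

The second tool is the routing theorem of Bene\v{s}~\cite{Ben65}. Routing is a familiar way of making constraints local, for instance in probabilistically checkable proofs~\cite{PoSp94}. The \emph{tail} of a word is obtained by deleting its first coordinate.

\begin{lemma}\label{lem:route}
Let $q\ge2$. In time polynomial in $q^t$, any permutation $\sigma$ of $\Z_q^t$ can be written as a composition of $2t-1$ permutations that change, respectively, only the coordinate $1,2,\dots,t,\dots,2,1$.
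\end{lemma}

\begin{proof}
We use induction on $t$, the case $t=1$ being trivial. Form a bipartite multigraph on two copies of $\Z_q^{t-1}$, with one edge from the tail of $a$ to the tail of $\sigma(a)$ for each word $a$. It is $q$-regular, so by K\H{o}nig's theorem we can split it in polynomial time into perfect matchings indexed by $\Z_q$. Let $\chi(a)$ be the index of the matching that contains the edge of $a$.

The first permutation replaces the first coordinate of $a$ by $\chi(a)$. Next, for each $h$, we apply the matching with index $h$ to the tails of the words that begin with $h$. By induction this takes $2t-3$ steps, which we perform for all $h$ simultaneously. The word $a$ has now been sent to a word with the same tail as $\sigma(a)$, and the last permutation corrects the first coordinate.
\end{proof}

We can now describe the main construction. In our formulas every clause has exactly three occurrences of literals, not necessarily distinct.

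\begin{proposition}\label{prop:main}
Fix $1<\rho<\gamma$. Given $m\ge4$ and a formula $\phi$ with at most $m$ clauses, we can construct in time polynomial in $m$ a set $K$ of $k$ skills and $3j$ players with profiles in $K$, where
\[
k\le\log_\rho m+O(\log\log m),\qquad j=O(m\log m),\qquad 2\le j\le2^k,
\]
such that the following properties hold.
\begin{enumerate}
\item There are $j$ players of each of three roles $x$, $y$, $z$. There are three skills $e_x,e_y,e_z$, each held exactly by the players of that role.
\item The players contain $j$ disjoint covers if and only if $\phi$ is satisfiable.
\item The construction includes a partition of the players into $j$ triples, none of which is a cover.
\item The set $K$, the number $j$ and the profiles of the players of roles $x$ and $y$ depend on $m$ but not on $\phi$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take the constants $b,q$ and the sets given by Lemma~\ref{lem:code}. Put
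\[
t=\lceil\log_q m\rceil+1,\qquad \ell=\lceil\log(2t)\rceil,\qquad r=2^\ell ,
\]
so that $r$ is even and $4\le 2t\le r<4t$. We first decide which triples of players should be covers, and then we define skills that achieve this.

\emph{The players.} Assign a different word $w\in\Z_q^{t-1}$ to each clause, and place its three occurrences at the words $(0,w),(1,w),(2,w)\in\Z_q^t$. Let $\sigma$ be a permutation of $\Z_q^t$ that permutes the occurrences of each variable in a single cycle and fixes all other words. By Lemma~\ref{lem:route}, after appending identities, we can write $\sigma=\sigma_{r-1}\circ\dots\circ\sigma_0$, where $\sigma_s$ changes only the coordinate $i_s$, and $i_0=1$.

Let $V=\Z_r\times\Z_q^t$ and $j=|V|$. We call $v=(s,a)$ a \emph{node} in \emph{layer} $s$, and define its successor by
\[
v^+=(s+1,\sigma_s(a)).
\]
The map $v\mapsto v^+$ is a permutation of $V$ without fixed points. We identify the occurrence placed at $a$ with the node $(0,a)$. Two occurrences then lie on the same cycle of this permutation if and only if they belong to the same variable. For each node $v$ there are three players $x_v,y_v,z_v$.

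\emph{The admissible triples.} The \emph{true pair} of a node $v$ is $(v,v)$, and its \emph{false pair} is $(v,v^+)$. The \emph{good pair} of an occurrence is its true pair if the literal is positive, and its false pair otherwise. We give every node a list of pairs.
\begin{itemize}
\item If $v$ is not an occurrence, $\cP_v$ consists of the two pairs of $v$.
\item If $v_0,v_1,v_2$ are the occurrences of a clause, $\cP_{v_0}$ consists of their three good pairs, and $\cP_{v_1}=\cP_{v_2}$ consists of all their six pairs.
\end{itemize}
A triple $\{x_u,y_{u'},z_v\}$ is \emph{admissible} if $(u,u')\in\cP_v$. We claim that the players can be partitioned into admissible triples if and only if $\phi$ is satisfiable.

\textbf{If:} Fix a satisfying assignment. Choose the false pair at every node on the cycle of a false variable, and the true pair at all other nodes. Every node appears once as a first component and once as a second component of a chosen pair. If $v$ is not an occurrence, give its chosen pair to $z_v$. In each clause, at least one of the three chosen pairs is good. Give that pair to $z_{v_0}$, and the other two to $z_{v_1}$ and $z_{v_2}$.

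\textbf{Only if:} The triples $\{x_u,y_{u'},z_v\}$ define a permutation $u\mapsto u'$ of $V$ with $u'\in\{u,u^+\}$. If $u$ uses its false pair, then $y_{u^+}$ is taken, so $u^+$ must use its false pair too. Thus on every cycle all the nodes use their true pairs or all use their false pairs. This defines a truth assignment. In each clause the triple of $z_{v_0}$ uses a good pair, so the clause is satisfied.

\emph{Addresses and labels.} Let $g:\Z_r\to\{0,1\}^\ell$ be the cyclic binary Gray code. It is a bijection for which $g(s)$ and $g(s+1)$ always differ in exactly one position. The \emph{address} of $v=(s,a)$ is the concatenation of $a$ and $g(s)$, regarded as a word in $\Z_q^{t+\ell}$. Two of its positions are \emph{free} for $v$: the position $i_s$ in the first part, and the position in the second part where $g(s)$ and $g(s+1)$ differ. The \emph{cell} $C_v$ is the set of nodes whose addresses agree with that of $v$ outside these two positions. Explicitly,
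\[
C_v=\{(s',a'): s'\in\{s,s+1\}\text{ and } a'_i=a_i\text{ for all } i\ne i_s\}.
\]
We have $\cP_v\subseteq C_v\times C_v$ for every $v$. For the occurrences, this holds because $i_0=1$ and the three occurrences of a clause differ only in their first coordinate.

The \emph{label} of a node is
\[
\lambda(s,a)=(s\bmod2,\ a_1+\dots+a_t)\in\Lambda=\Z_2\times\Z_q .
\]
The map $\lambda$ is injective on each cell, since its first component determines the layer and its second component determines the coordinate $i_s$.

\emph{The skills.} There are three groups of skills.
\begin{itemize}
\item The role skills $e_x,e_y,e_z$ are held as stated in property 1.
\item For each of the $t+\ell$ positions there is a separate copy of $E$. If the address of $v$ has the digit $h$ in that position, then in this copy $x_v$ has $X_h$ and $y_v$ has $Y_h$. The player $z_v$ has the whole copy if the position is free for $v$, and has $Z_h$ otherwise.
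\item There is one skill for each pair in $\Lambda\times\Lambda$. The player $x_v$ has the pairs whose first component is not $\lambda(v)$, and $y_v$ has the pairs whose second component is not $\lambda(v)$. The player $z_v$ has the pairs $(\lambda(u),\lambda(u'))$ with $(u,u')\in\cP_v$.
\end{itemize}

Consider a triple $\{x_u,y_{u'},z_v\}$. It has the three role skills. By Lemma~\ref{lem:code}, it has all the skills of the second group if and only if $u,u'\in C_v$. In the third group, the only skill that both $x_u$ and $y_{u'}$ lack is $(\lambda(u),\lambda(u'))$. When $u,u'\in C_v$, the injectivity of $\lambda$ on $C_v$ shows that $z_v$ has this skill if and only if $(u,u')\in\cP_v$. Hence the triple is a cover if and only if it is admissible.

Each role skill is held by exactly $j$ players. Therefore, in a family of $j$ disjoint covers, every cover has exactly one player of each role. Together with the claim, this proves property 2. For property 3 take the triples $\{x_v,y_v,z_{v^+}\}$. They are not admissible, because every pair in $\cP_{v^+}$ has its first component in the layer of $v^+$. Properties 1 and 4 hold by construction.

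Finally, $j=rq^t\le4tq^2m=O(m\log m)$. Since $q\ge\rho^b$, we have
\[
k=3+b(t+\ell)+4q^2\le\log_\rho m+O(\log\log m).
\]
The sets $X_h$ are distinct by Lemma~\ref{lem:code}, so $q\le2^b$ and $j=2^\ell q^t\le2^k$.
\end{proof}

\begin{theorem}\label{th:lower}
Let $1<\delta<\gamma$. Suppose that \Exch{} can be solved in time $j^{O(\delta^k)}\poly$ on the instances in which $j\le2^k$ and the given coalitions are pairwise disjoint triples. Then \SAT{} with $m$ clauses can be solved in time $2^{O(m^\theta)}$ for every
\[
\theta>\frac{\log\delta}{\log\gamma}.
\]
This holds both for deterministic and for bounded-error randomized algorithms.
\end{theorem}

\begin{proof}
Choose $1<\rho<\gamma$ so close to $\gamma$ that $\theta'=\log\delta/\log\rho<\theta$. Proposition~\ref{prop:main} and Lemma~\ref{lem:skills}(b) turn a formula into an equivalent instance of the stated form in polynomial time. For this instance,
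\[
\delta^k\log j\ \le\ m^{\theta'}(\log m)^{O(1)}\ =\ O(m^\theta).
\]
Thus the assumed algorithm decides it in time $2^{O(m^\theta)}$.
\end{proof}

\begin{corollary}\label{cor:lower}
The following statements hold even for instances with $j\le2^k$.
\begin{enumerate}
\item Under Hypothesis~\ref{hyp}, no bounded-error randomized algorithm solves \Exch{} in time $j^{O(\delta^k)}\poly$ for a constant $\delta<\gamma$. So the constant in Theorem~\ref{th:upper} is optimal.
\item Unless $\NP\subseteq\SUBEXP$, no deterministic algorithm solves \Exch{} in time $2^{2^{o(k)}}\poly$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement we may assume $\delta>1$, and then Theorem~\ref{th:lower} applies with some $\theta<1$. An algorithm as in the second statement satisfies the assumption of Theorem~\ref{th:lower} for every $\delta>1$. It therefore solves \SAT{} in time $2^{O(m^\theta)}$ for every $\theta>0$. Since \SAT{} is \NP-complete, this gives $\NP\subseteq\SUBEXP$.
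\end{proof}

\section{The complexity of compressing an exchange}\label{sec:compress}

A \emph{compression} of size $f(k)$ is a deterministic polynomial time algorithm that maps each instance to a string of at most $f(k)$ bits, so that the answer is yes if and only if the string belongs to some fixed language. Kernels are a special case.

Theorem~\ref{th:upper} might suggest that an instance with $j\le 2^k$ can be compressed to about $\gamma^k$ bits. We show that the threshold for compression is $2$. We use the following form of the complementary witness lemma of Dell and van Melkebeek~\cite{DeMe14}, which builds on Fortnow and Santhanam~\cite{FoSa11}.

\begin{lemma}[\cite{DeMe14}]\label{lem:or}
Let $L$ be a language and $C$ a positive integer. Suppose that a polynomial time algorithm maps each list of $T=m^C$ strings of length at most $m$ to a string of length $O(T\log T)$, which belongs to a fixed language if and only if some string of the list belongs to $L$. Then $L\in\coNPpoly$.
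\end{lemma}

\begin{theorem}\label{th:compress}
On instances with $j\le2^k$, the \Exch{} problem has a compression of size $O(k2^k)$. Unless $\NP\subseteq\coNPpoly$, it has no compression of size $O(\delta^k)$ on these instances for any constant $\delta<2$.
\end{theorem}

\begin{proof}
For the upper bound, write down $k$, $j$, and each profile that occurs among the tokens, together with its number of tokens truncated at $j$. There are at most $2^k$ such entries, and each takes $O(k)$ bits.

For the lower bound, let $m,T\ge4$ and let $\phi_a$, for $a\in\Z_T$, be formulas with at most $m$ clauses. We build an instance that is a yes-instance if and only if some $\phi_a$ is satisfiable. Apply Proposition~\ref{prop:main} with $\rho=3/2$ to each formula. By property 4, the results share a set $K_0$ of $O(\log m)$ skills, $j_0$ players of role $x$, and $j_0$ players of role $y$, where $2\le j_0=O(m\log m)$. We keep a single copy of these players. Let $z_{a,i}$, for $i\in\Z_{j_0}$, be the players of role $z$ built for $\phi_a$. We add a partner $w_{a,i}$ for each $z_{a,i}$, and $(T-1)j_0$ \emph{fillers}. Put $j=Tj_0$.

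The new skills are a role skill $e_w$ and three disjoint blocks $F,F_0,F_1$. The block $F$ has pairwise incomparable subsets $A_a$, for $a\in\Z_T$. Using subsets of size $\lfloor|F|/2\rfloor$, we can take $|F|=\log T+O(\log\log T)$. Similarly, $F_0$ and $F_1$ are copies of a set of size $O(\log m)$ with pairwise incomparable subsets $I_i$, for $i\in\Z_{j_0}$. The profiles are as follows.
\[
\begin{array}{l|ccccc}
 & K_0 & e_w & F & F_0 & F_1\\
\hline
\text{role }x & \text{unchanged} & \text{no} & \emptyset & F_0 & \emptyset\\
\text{role }y & \text{unchanged} & \text{no} & \emptyset & \emptyset & \emptyset\\
\text{filler} & K_0\setminus\{e_z\} & \text{no} & \emptyset & \emptyset & F_1\\
z_{a,i} & \text{unchanged} & \text{no} & A_a & I_i & I_{i+1}\\
w_{a,i} & \emptyset & \text{yes} & F\setminus A_a & F_0\setminus I_i & F_1\setminus I_i
\end{array}
\]

Each of the skills $e_x,e_y,e_z,e_w$ is held by exactly $j$ players, and every player holds at least one of them. In a family of $j$ disjoint covers, every cover therefore contains exactly one holder of each of these skills. This leaves two possible forms, and for each form the table tells us when it is a cover.
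\begin{itemize}
\item A \emph{passive} team consists of $z_{a,i}$, $w_{a',i'}$ and a filler. It is a cover if and only if $a'=a$ and $i'=i$.
\item An \emph{active} team consists of $z_{a,i}$, $w_{a',i'}$, a player $x$ of role $x$ and a player $y$ of role $y$. It is a cover if and only if $a'=a$, $i'=i+1$, and $\{x,y,z_{a,i}\}$ has all the skills in $K_0$.
\end{itemize}
We claim that there are $j$ disjoint covers if and only if some $\phi_a$ is satisfiable.

\textbf{If:} Take the $j_0$ disjoint covers $\{x,y,z_{a,i}\}$ of $K_0$ that exist for a satisfiable $\phi_a$, and add $w_{a,i+1}$ to the one containing $z_{a,i}$. For each $a'\ne a$ and each $i$, group $z_{a',i}$ and $w_{a',i}$ with a filler.

\textbf{Only if:} There are fewer than $j$ fillers, so some $z_{a,i}$ belongs to an active team. This team contains $w_{a,i+1}$, and hence the team of $z_{a,i+1}$ cannot be passive. Repeating the argument, all the players $z_{a,i}$ with this index $a$ belong to active teams. These teams give $j_0$ disjoint covers of $K_0$ among the players built for $\phi_a$, so $\phi_a$ is satisfiable.

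As given coalitions we take the $j$ pairs $\{z_{a,i},w_{a+1,i}\}$, with the other players distributed among them arbitrarily. None of them has all the skills in $F$. Lemma~\ref{lem:skills}(b) now gives, in time polynomial in $m$ and $T$, an instance of \Exch{} with
\[
j=Tj_0\le2^{|F|+|F_0|}\le2^k,\qquad k\le\log T+O(\log\log T)+C_0\log m,
\]
where $C_0$ is an absolute constant.

Suppose that there is a compression of size $O(\delta^k)$, where we may assume $1<\delta<2$. Choose an integer $C$ with $C(1-\log\delta)>C_0$, and let $T=m^C$. Then
\[
\delta^k\ \le\ T^{\log\delta}\,(\log T)^{O(1)}\,m^{C_0}\ =\ O(T).
\]
A string of length at most $m$ either encodes a formula with at most $m$ clauses, or is malformed and can be replaced by a fixed unsatisfiable formula with two clauses. Thus our construction followed by the compression satisfies Lemma~\ref{lem:or} for \SAT{}. We conclude that $\NP\subseteq\coNPpoly$.
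\end{proof}

\section{Related Open Problems}

Under the assumptions in Table~\ref{tab:sum}, we have determined the base of the exponent for solving and for compressing exchanges of at most $2^k$ coalitions. Theorem~\ref{th:upper} gives time $2^{\gamma^{k+o(k)}}+\poly$ in the wider range $\log j\le2^{o(k)}$. For still larger $j$ our bounds do not match. If we ask for a running time $2^{O(\delta^k)}\poly$ that is valid for all $j$, then Proposition~\ref{prop:fpt} and Corollary~\ref{cor:lower} only place the infimum of the possible $\delta$ between $\gamma$ and $2$, under Hypothesis~\ref{hyp}. We expect the smaller value to be correct.

\begin{conjecture}
The \Exch{} problem has a bounded-error randomized algorithm with running time $2^{\gamma^{k+o(k)}}\poly$ for all $j$.
\end{conjecture}

It is also open whether Theorem~\ref{th:upper} can be made deterministic. Randomness enters only through \EM{}, so a deterministic polynomial time algorithm for that problem would suffice. One has been announced for bipartite graphs~\cite{Du26}, but the graphs $G_d$ are not bipartite.

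\begin{thebibliography}{99}

\bibitem{AzKe11}
H.~Aziz and B.~de Keijzer.
Complexity of coalition structure generation.
In \emph{Proc.\ AAMAS}, 2011. arXiv:1101.1007.

\bibitem{BaRo08}
Y.~Bachrach and J.~S. Rosenschein.
Coalitional skill games.
In \emph{Proc.\ AAMAS}, 2008.

\bibitem{Beh46}
F.~A. Behrend.
On sets of integers which contain no three terms in arithmetical progression.
\emph{Proc.\ Nat.\ Acad.\ Sci.\ USA}, 32:331--332, 1946.

\bibitem{Ben65}
V.~E. Bene\v{s}.
\emph{Mathematical Theory of Connecting Networks and Telephone Traffic}.
Academic Press, 1965.

\bibitem{BPRS13}
B.~Bollob\'as, D.~Pritchard, T.~Rothvo{\ss}, and A.~Scott.
Cover-decomposition and polychromatic numbers.
\emph{SIAM J.\ Discrete Math.}, 27(1), 2013.

\bibitem{CJZ26}
S.~Chen, T.~Jiang, and Y.~Zhu.
Subexponential-time exact-one hitting set.
arXiv:2611.00994, 2026.

\bibitem{CoWi90}
D.~Coppersmith and S.~Winograd.
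Matrix multiplication via arithmetic progressions.
\emph{J.\ Symbolic Comput.}, 9(3), 1990.

\bibitem{CPP16}
M.~Cygan, M.~Pilipczuk, and M.~Pilipczuk.
Known algorithms for edge clique cover are probably optimal.
\emph{SIAM J.\ Comput.}, 45(1):67--83, 2016.

\bibitem{DeMe14}
H.~Dell and D.~van Melkebeek.
Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses.
\emph{J.\ ACM}, 61(4), 2014.

\bibitem{Du26}
Y.~Du.
Bipartite exact matching in P.
arXiv:2604.01571, 2026.

\bibitem{EiWe20}
F.~Eisenbrand and R.~Weismantel.
Proximity results and faster algorithms for integer programming using the Steinitz lemma.
\emph{ACM Trans.\ Algorithms}, 16(1), 2020.

\bibitem{FoSa11}
L.~Fortnow and R.~Santhanam.
Infeasibility of instance compression and succinct PCPs for NP.
\emph{J.\ Comput.\ Syst.\ Sci.}, 77(1):91--106, 2011.

\bibitem{FuKl14}
H.~Fu and R.~Kleinberg.
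Improved lower bounds for testing triangle-freeness in Boolean functions via fast matrix multiplication.
In \emph{Proc.\ APPROX/RANDOM}, 2014.

\bibitem{Han26}
B.~Han.
Prescribing the shortest trade in a simple game.
arXiv:2612.39748, 2026.

\bibitem{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
\emph{J.\ Comput.\ Syst.\ Sci.}, 63(4):512--530, 2001.

\bibitem{Kle16}
R.~Kleinberg.
A nearly tight upper bound on tri-colored sum-free sets in characteristic 2.
arXiv:1605.08416, 2016.

\bibitem{KPSXZ26}
M.~Kundu, F.~Panolan, S.~Saurabh, J.~Xue, and M.~Zehavi.
After ETH: Foundations of subexponential parameterized algorithms.
arXiv:2612.03668, 2026.

\bibitem{LaLi25}
A.~Lassota and K.~Ligthart.
Parameterized algorithms for matching integer programs with additional rows and columns.
arXiv:2503.05548, 2025.

\bibitem{LoSa09}
D.~Lokshtanov and S.~Saurabh.
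Even faster algorithm for set splitting!
In \emph{Proc.\ IWPEC}, 2009.

\bibitem{MOS}
X.~Molinero, M.~Olsen, and M.~Serna.
On the complexity of exchanging.
arXiv:1503.06052, 2015.

\bibitem{MVV87}
K.~Mulmuley, U.~V. Vazirani, and V.~V. Vazirani.
Matching is as easy as matrix inversion.
\emph{Combinatorica}, 7(1):105--113, 1987.

\bibitem{PoSp94}
A.~Polishchuk and D.~A. Spielman.
Nearly-linear size holographic proofs.
In \emph{Proc.\ STOC}, 1994.

\bibitem{TaZw99}
A.~D. Taylor and W.~S. Zwicker.
\emph{Simple Games: Desirability Relations, Trading, Pseudoweightings}.
Princeton University Press, 1999.

\end{thebibliography}

\end{document}
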